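# Finding a near-optimal order for Gaussian features, with an application to sparse regression

Claude

*Autonomous unpublished manuscript*

**Summary.** The fused lasso needs an order on the features, and when none is given one is usually taken from hierarchical clustering. We show that a nearly optimal order can be computed. Call the *width* of an order the largest mutual information between the features before and after a cut. For $p$ Gaussian features with a known covariance matrix of condition number $\kappa$, we find in polynomial time an order whose width is at most $O\{\log^4p\,\log(p\kappa)\}$ times one plus the optimum. The proof rests on a representation of Gaussian mutual information by graph cuts. Fusion along this order predicts any $k$-sparse regression from $N$ cases with error $\sigma^2k\nu/N$, once $N$ exceeds a multiple of $k\nu$. Here $\nu$ is one plus the optimal width, times logarithms of $p$ and $\kappa$. The covariance may instead be estimated from of order $p^2$ unlabelled cases. The result covers Gaussian graphical models of small treewidth with an unknown graph and any number of hidden variables.

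*Keywords*: Fused lasso; Hierarchical clustering; Latent variables; Mutual information; Sparse regression; Treewidth

## 1. Introduction

We observe $N$ independent cases from the model
$$y=x^{\mathrm T}\beta+\varepsilon,\qquad x\sim\mathcal N(0,\Sigma),\quad \varepsilon\sim\mathcal N(0,\sigma^2),\tag{1}$$
with $\varepsilon$ independent of the $p$ features in $x$, and $p$ possibly much larger than $N$. An estimate is judged by its prediction error $(\hat\beta-\beta)^{\mathrm T}\Sigma(\hat\beta-\beta)$.

Tibshirani *et al.* (2005) designed the fused lasso for features that have a meaningful order. Genes on a microarray come with no such order, and in their Section 9 they proposed estimating one by clustering or multidimensional scaling. This raises two questions. If a good order exists, can it be found? And what does it buy for prediction?

We call an order good if little information passes across each of its cuts, as happens in a time series. For Gaussian features with known covariance, we show that the best order can be matched in polynomial time, up to logarithmic factors and an additive constant in the optimum. If the best order has polylogarithmic width, a lasso that fuses along the computed order has the prediction error of best subset selection, up to logarithmic factors. The condition number enters only through its logarithm.

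Section 2 defines width and reviews earlier work. Section 3 proves the representation by graph cuts, and Section 4 uses it to compute the order. Prediction error is studied in Section 5. Section 6 removes the condition number altogether under an exact rank assumption, and Section 7 discusses limitations.

## 2. Orders, hierarchies and width

Throughout, $p\geqslant3$ and $C$ denotes an absolute constant that may change from line to line. Let $\Gamma$ be a positive definite covariance matrix with condition number $\kappa$. We shall take $\Gamma=\Sigma+\tau^2I$ with $\tau\geqslant0$ very small, so that $\Sigma$ itself may be singular. For a set $Z$ of features, the mutual information between $Z$ and its complement under $\mathcal N(0,\Gamma)$ is
$$\mathcal I(Z)=\tfrac12\log\frac{\det\Gamma_Z\,\det\Gamma_{Z^c}}{\det\Gamma}=-\tfrac12\sum_l\log(1-\rho_l^2).\tag{2}$$
Here $\Gamma_Z$ is a principal submatrix and the $\rho_l$ are the canonical correlations between the two groups. The function $\mathcal I$ is non-negative, symmetric and submodular, and hence subadditive.

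The *width of an order* is the maximum of $\mathcal I$ over its initial segments. A *hierarchy* is a rooted binary tree whose leaves are the features. Its *clusters* are the sets of leaves below a node, and its width is the maximum of $\mathcal I$ over clusters. Let $w(\Gamma)$ be the least width of a hierarchy. The initial segments of an order, together with the singletons, form a hierarchy of at most twice its width. So it suffices to compete with $w(\Gamma)$.

Say that $\Sigma$ has *rank-width at most $r$* if, in some hierarchy, the cross-covariance $\Sigma[Z,Z^c]$ has rank at most $r$ for every cluster $Z$. The numbers $1-\rho_l$ are eigenvalues of $\Gamma$ relative to its block diagonal part, so they are at least $1/\kappa$. Rank-width at most $r$ therefore implies that
$$w(\Gamma)\leqslant\tfrac12 r\log\kappa.\tag{3}$$

The main example is the observed part of a Gaussian graphical model of treewidth less than $r$. Make a tree decomposition binary and hang each feature from a bag that contains it. Each cluster is then independent of its complement given one bag, which has at most $r$ variables. Special cases are latent tree models, factor models and state space models whose time labels have been shuffled.

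Clustering on correlations can miss a good order completely. Take $p=3m$ features
$$u_l,\qquad u_l+z_l/10,\qquad z_l+v\qquad(l=1,\ldots,m),$$
built from independent standard normal variables, and add independent noise of variance $1/100$ to each. Listed triple by triple, they have cuts of rank at most 2 and width $O(\log p)$. Single, average and complete linkage all gather the features $z_l+v$ into one cluster. Each of $m-1$ orthogonal contrasts of these features has squared correlation above $1/4$ with the same contrast of the differences between the other two. The cluster thus has $\mathcal I\geqslant(m-1)/8$, and the dendrogram order has width at least $(m-1)/16$.

Earlier methods with guarantees take time exponential in the width. These include Narasimhan and Bilmes (2004) for fully observed graphical models, and Oum and Seymour (2006) and Jeong *et al.* (2017) for rank functions. For cuts in a given graph, Leighton and Rao (1999) obtained polylogarithmic approximations in polynomial time. Submodularity alone cannot give this: with polynomially many function evaluations, balanced cuts cannot be approximated to better than order $(p/\log p)^{1/2}$ (Svitkina and Fleischer, 2011).

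For regression, best subset selection has error of order $\sigma^2k\log(p)/N$ for every $\Sigma$ when $\beta$ has $k$ non-zero entries. Comparable bounds for the lasso and fused lasso need restricted eigenvalue or similar conditions (Bickel *et al.*, 2009; Wang *et al.*, 2021). Kelner *et al.* (2021) dispensed with these when the dependence graph of the *observed* features is known and has small treewidth. A single hidden variable can make that graph complete. Kelner *et al.* (2023, 2024) treated a few latent factors, or a few outlying eigenvalues. Our results allow an unlimited number of hidden variables in an unknown arrangement. Unlike Kelner *et al.* (2021, 2024), however, we need $\Sigma$ or unlabelled data.

## 3. Mutual information as a graph cut

Mutual information is not a sum over pairs of features. Nevertheless, for any order there is such a sum that is exact on the cuts of that order and never much too large on any other cut.

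For $\theta\in\mathbb R^p$, put $\Theta=\operatorname{diag}(\theta)$ and
$$A(\theta)=e^{\Theta/2}\Gamma e^{\Theta/2},\qquad K(\theta)=A(I+A)^{-1},\qquad h(\theta)=\log\det(I+A).$$
The matrix $K$ is the kernel of a determinantal point process (Kulesza and Taskar, 2012). Also, $h/2$ is the information gained by observing each feature $j$ with precision $e^{\theta_j}$. Differentiating information with respect to such precisions is an idea familiar from Guo *et al.* (2005).

Fix any order and label the features $1,\ldots,p$ accordingly. Let $\phi=(1,2,\ldots,p)^{\mathrm T}$, and for $i\ne j$ define
$$g_{ij}(\theta)=\int_{\mathbb R}K_{ij}(\theta+s\mathbf 1)^2\,ds,\qquad G_{ij}=\frac{|i-j|}2\int_{\mathbb R}g_{ij}(t\phi)\,dt.\tag{4}$$
Write $G(Z)=\sum_{i\in Z,\,j\notin Z}G_{ij}$ and $\Lambda=(1+\log p)\log(p^4\kappa)$.

*Theorem 1.* For every positive definite $\Gamma$ and every order,

(a) $G(Z)=\mathcal I(Z)$ for each initial segment $Z$ of the order, and

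(b) $G(Z)\leqslant\Lambda\,\mathcal I(Z)+1$ for every set $Z$.

*Proof.* Multiplying $\Gamma$ by a scalar changes neither $G$ nor $\mathcal I$, so assume that $I\preceq\Gamma\preceq\kappa I$. Put $R=I-K=(I+A)^{-1}$, and let $E_j$ be the projection on coordinate $j$. Then $\partial K/\partial\theta_j=(RE_jK+KE_jR)/2$, and
$$\frac{\partial h}{\partial\theta_i}=K_{ii},\qquad\frac{\partial K_{ii}}{\partial\theta_j}=-K_{ij}^2\quad(j\ne i).\tag{5}$$
From $0\preceq K\preceq I$, $K\preceq A$ and $R\preceq A^{-1}$ we obtain
$$K_{ii}\leqslant\kappa e^{\theta_i},\qquad1-K_{ii}\leqslant e^{-\theta_i},\qquad K_{ij}^2\leqslant\min(K_{ii},1-K_{ii})\quad(j\neq i).\tag{6}$$
Hence $K_{ij}(\theta+s\mathbf 1)^2\leqslant\min(\kappa e^{\theta_j+s},e^{-\theta_i-s})$. Integration and symmetry give
$$g_{ij}(\theta)\leqslant2\kappa^{1/2}e^{-|\theta_i-\theta_j|/2}.\tag{7}$$

To prove (a), define
$$m_i(t)=\int_{\mathbb R}\big[K_{ii}\{t(\phi-i\mathbf 1)+u\mathbf 1\}-\mathbf 1\{u>0\}\big]\,du.$$
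By inequalities (6), the integrand is at most $\kappa e^{-|u|}$ in absolute value, and its $t$-derivative is at most $p^2\kappa e^{-|u|}$. We may therefore differentiate and take limits under the integral. By equation (5),
$$m_i'(t)=\sum_{j\ne i}(i-j)\,g_{ij}(t\phi).\tag{8}$$

Now $\det(I+A)=\sum_U\exp(\sum_{j\in U}\theta_j)\det\Gamma_U$, and $K_{ii}$ is the share of this sum that comes from sets containing $i$. Take $\theta_j=t(j-i)+u$ and let $t\to\infty$. Only the sets $\{j>i\}$ and $\{j\geqslant i\}$ retain a positive share. So $K_{ii}\to ve^u/(1+ve^u)$, where $v$ is the ratio of their determinants, and the limiting integral is $\log v$. The same argument applies as $t\to-\infty$, giving
$$m_i(\infty)=\log\frac{\det\Gamma_{\{j\geqslant i\}}}{\det\Gamma_{\{j>i\}}},\qquad m_i(-\infty)=\log\frac{\det\Gamma_{\{j\leqslant i\}}}{\det\Gamma_{\{j<i\}}}.$$
For a final segment $Z$, the sum of $m_i(\infty)-m_i(-\infty)$ over $i\in Z$ telescopes to $2\mathcal I(Z)$. By equation (8) it also equals $2G(Z)$, because pairs inside $Z$ cancel. Taking complements proves (a).

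For (b), we first show that for all $\theta$ and $Z$
$$\sum_{i\in Z,\,j\notin Z}g_{ij}(\theta)\leqslant\mathcal I(Z).\tag{9}$$
Let $q(s,t)=\sum_{i\in Z,j\notin Z}K_{ij}^2$, evaluated at $\theta+s\mathbf 1_Z+t\mathbf 1_{Z^c}$. By equation (5), $q=-\partial^2h/\partial s\,\partial t$. With $A=A(\theta)$, the integral of $q$ over $(-\infty,a]^2$ is therefore
$$\log\det(I+e^aA_Z)+\log\det(I+e^aA_{Z^c})-\log\det(I+e^aA).$$
Letting $a\to\infty$ gives $\iint q=2\mathcal I(Z)$.

Next we compare $q(s,s)$ with $q(s,s+u)$. Let $R$ and $R'$ be the values of $(I+A)^{-1}$ at these two points, partitioned according to $(Z,Z^c)$. With $E=\operatorname{diag}(I,e^{-u/2}I)$, we have $R'=EYE$, where $Y=(R^{-1}+E^2-I)^{-1}$. The upper right block of the identity $R=Y\{I+(E^2-I)R\}$ reads
$$R_{12}=R'_{12}\;e^{u/2}\{I+(e^{-u}-1)R_{22}\}.$$
Since $0\preceq R_{22}\preceq I$, the factor multiplying $R'_{12}$ has norm at most $e^{|u|/2}$. As $q$ is the squared Frobenius norm of this block, $q(s,s+u)\geqslant e^{-|u|}q(s,s)$. Integrating over $u$ and $s$ proves inequality (9).

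Finally, split the integral defining $G_{ij}$ at $|t(i-j)|=\ell$, where $\ell=\log(p^4\kappa)$. In the inner part $|t|\leqslant\ell$ and $|i-j|\leqslant\min(p,\ell/|t|)$. By inequality (9), these parts contribute to $G(Z)$ at most
$$\mathcal I(Z)\int_0^\ell\min(p,\ell/t)\,dt=\Lambda\,\mathcal I(Z).$$
By inequality (7), each outer part is at most $4\kappa^{1/2}e^{-\ell/2}=4/p^2$. At most $p^2/4$ pairs cross the cut, and (b) follows. $\square$

The weights can be computed. With $\Gamma$ scaled as above, the integrand $K_{ij}(t\phi+s\mathbf 1)^2$ is $O(p^2)$-Lipschitz in $(s,t)$. By inequalities (6) it is at most $\kappa\exp\{-\max(|s+ti|,|s+tj|)\}$. A Riemann sum over $|s|,|t|\leqslant Cp\log(p\kappa)$, with polynomially many nodes, thus gives weights $\tilde G$ satisfying $\sum_{i<j}|\tilde G_{ij}-G_{ij}|\leqslant1$. Here and below, 'polynomial' refers to $p$, $\log\kappa$ and the size of the input.

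## 4. Computing the order

### 4.1. Splitting one cluster

We use the metric relaxation and ball growing argument of Leighton and Rao (1999). Rounding through a map to the line was used for submodular capacities by Chekuri *et al.* (2015). The difference here is that no graph is given. Instead, each failed attempt at a cut produces an order, and theorem 1 turns that order into a new constraint.

*Lemma 1.* Consider $n$ Gaussian features, $2\leqslant n\leqslant p$, whose covariance is known and has condition number at most $\kappa$. Let $M\geqslant1$ be given, and suppose that some set $Z^*$ has $n/3\leqslant|Z^*|\leqslant2n/3$ and $\mathcal I(Z^*)\leqslant M$. Then we can find in polynomial time a set $Z$ with
$$n/10\leqslant|Z|\leqslant9n/10,\qquad\mathcal I(Z)\leqslant\mu:=256M\Lambda\log p.$$

*Proof.* Let $\mathcal D$ be the polytope of semimetrics $d$ on the features with $d_{ij}\leqslant1$ and $\sum_jd_{ij}\geqslant n/3$ for every $i$. It contains $d^*$, the indicator that $Z^*$ separates $i$ from $j$. Write $\langle G,d\rangle=\sum_{i<j}G_{ij}d_{ij}$. By theorem 1(b), the weights computed from *any* order satisfy
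$$\langle\tilde G,d^*\rangle\leqslant\Lambda M+2\leqslant2\Lambda M.\tag{10}$$
Put $\Delta=1/(64\log p)$. Start with all distances equal to 1, and repeat the following three steps.

(i) *Find two large separated sets.* Pick a remaining feature, and consider closed balls about it among the remaining features. Take the least integer $l\geqslant0$ for which the ball of radius $(l+1)\Delta$ has at most 1.1 times as many points as the ball of radius $l\Delta$. Call the smaller ball a core, remove the larger ball and continue until nothing remains.

Distinct cores are more than $\Delta$ apart, and together they hold more than $0.9n$ points. Since $1.1^l\leqslant n$, each core has radius below $1/6$. The constraints of $\mathcal D$ then force it to have at most $0.8n$ points. Collect cores in decreasing order of size until their union $U$ has at least $n/10$ points. The union $U'$ of the other cores also has at least $n/10$ points.

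(ii) *Try the cuts between them.* Let $\psi_j$ be the distance from $j$ to $U$. For $0\leqslant u<\Delta$, the set $Z_u=\{j:\psi_j\leqslant u\}$ contains $U$ and misses $U'$. If one of these at most $n$ sets has $\mathcal I(Z_u)\leqslant\mu$, return it.

(iii) *Otherwise, update $d$.* Order the features by $\psi$ and form the weights (4). The triangle inequality and theorem 1(a) give
$$\langle G,d\rangle\geqslant\sum_{i<j}G_{ij}|\psi_i-\psi_j|\geqslant\int_0^\Delta\mathcal I(Z_u)\,du>\mu\Delta=4\Lambda M.$$
So $\langle\tilde G,d\rangle\geqslant2\Lambda M+1$. Replace $d$ by its Euclidean projection on $\{d'\in\mathcal D:\langle\tilde G,d'\rangle\leqslant2\Lambda M\}$, which is a convex quadratic programme.

It remains to count iterations. Every pair crosses some cut of the order, so theorem 1(a) gives $\sum_{i<j}|\tilde G_{ij}|\leqslant F:=1+p^2\log\kappa$. The projection therefore moves $d$ by at least $1/F$. By inequality (10), the set on which we project contains $d^*$, so $\|d-d^*\|_2^2$ falls by at least $1/F^2$. Initially it is at most $p^2$, and the procedure stops within $O(p^2F^2)$ iterations.

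To bound the number of digits, round each $d_{ij}$ up to a multiple of $1/\lceil6p^2F^2\rceil$ after each iteration. This keeps $d$ in $\mathcal D$ and loses at most half of the decrease. $\square$

### 4.2. Recursive splitting

*Theorem 2.* Given any positive definite $\Gamma$, a deterministic polynomial time algorithm finds a hierarchy of depth at most $10\log p$ and width at most
$$C\{1+w(\Gamma)\}\log^3p\,\log(p\kappa).$$
The left-to-right order of its leaves has width at most $C\{1+w(\Gamma)\}\log^4p\,\log(p\kappa)$.

*Proof.* Suppose first that $M\geqslant\max\{1,w(\Gamma)\}$ is given. Start from the set of all features. Split each cluster $B$ of size $n\geqslant2$ by applying lemma 1 to the *conditional* distribution of $x_B$ given $x_{B^c}$. Its covariance is the inverse of a principal submatrix of $\Gamma^{-1}$, so its condition number is at most $\kappa$.

To check the hypothesis of the lemma, descend an optimal hierarchy from the root, always entering the child that holds more of $B$. Stop at the first cluster $J$ with $|J\cap B|\leqslant2n/3$. Then $|J\cap B|\geqslant n/3$. Writing MI for mutual information, the chain rule gives
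$$\mathrm{MI}(x_{B\cap J};x_{B\setminus J}\mid x_{B^c})\leqslant\mathrm{MI}(x_J;x_{J^c})\leqslant M.$$

For either part $Z$ of the split that the lemma returns,
$$\mathcal I(Z)=\mathrm{MI}(x_Z;x_{B^c})+\mathrm{MI}(x_Z;x_{B\setminus Z}\mid x_{B^c})\leqslant\mathcal I(B)+\mu.$$
Each part has at most $0.9n$ features, so the depth is $H\leqslant10\log p$ and every cluster has $\mathcal I\leqslant H\mu$. An initial segment of the leaf order is a union of at most $H$ clusters, so it has $\mathcal I\leqslant H^2\mu$.

If $M$ is not given, try $M=1,2,4,\ldots$. Abandon a run if a programme is infeasible or the iteration bound is exceeded. Any completed run has the widths just derived, and some run completes with $M\leqslant2\max\{1,w(\Gamma)\}$. $\square$

## 5. Fusion along the computed order

### 5.1. The penalty

The ordinary fusion penalty compares coefficients with a constant profile. We enlarge the constants by the few profiles that carry strong correlation between neighbouring clusters. The construction adapts the multiwavelets of Alpert (1993) and the wavelet preconditioning of Kelner *et al.* (2021). Write $\|b\|_\Gamma^2=b^{\mathrm T}\Gamma b$. A *jump* of $b$ is a pair of adjacent leaves with unequal coefficients.

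*Lemma 2.* Take a hierarchy of depth $H$. Suppose that, for every internal cluster, at most $a\geqslant1$ canonical correlations between its two children exceed $\eta=1/(2H)$. Then we can compute a matrix $T$, with at most $1+pH$ rows, and a matrix $S$ such that

(a) $ST=I$ and the columns of $S$ have unit $\Gamma$-norm,

(b) $\|Tb\|_2^2\leqslant3\|b\|_\Gamma^2$ for all $b$, and

(c) $Tb$ has at most $CkaH^2$ non-zero entries if $b$ has at most $2k$ jumps, $k\geqslant1$.

*Proof.* We give each cluster $B$ a space $P_B$ of vectors supported on $B$. At the root it is the space of constants. For a child $B'$ of $B$, it is spanned by the restriction of $P_B$ to $B'$, together with the canonical vectors on $B'$ whose correlation with the sibling $B''$ exceeds $\eta$. Thus $\dim P_B\leqslant1+aH$, each $P_B$ contains the constants on $B$, and $P_B\subseteq P_{B'}\oplus P_{B''}$.

Let $b_B$ be the restriction of $b$ to $B$. Let $\pi_B$ be its $\Gamma$-orthogonal projection on $P_B$, and put $e_B=b_B-\pi_B$, which is 0 at a leaf. For internal $B$, put
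$$\delta_B=\pi_{B'}+\pi_{B''}-\pi_B\in P_{B'}\oplus P_{B''}.$$
Then $e_B=e_{B'}+e_{B''}+\delta_B$ and $b=\pi_{\rm root}+\sum_B\delta_B$. Choose $\Gamma$-orthonormal bases of $P_{\rm root}$ and of each $P_{B'}\oplus P_{B''}$. Let these be the columns of $S$, and let $Tb$ list the coordinates of $\pi_{\rm root}$ and the $\delta_B$. This gives (a).

We have $\delta_B=0$ unless $B$ contains a jump, and each jump lies in at most $H$ clusters. This gives (c).

For (b), modify the inner product on vectors supported on $B$ by setting to 0 those canonical correlations between $B'$ and $B''$ that are at most $\eta$. The original squared norm lies between $1-\eta$ and $1+\eta$ times the modified one. In the modified inner product $e_{B'}$, $e_{B''}$ and $\delta_B$ are mutually orthogonal. Hence
$$\|e_{B'}\|_\Gamma^2+\|e_{B''}\|_\Gamma^2+\|\delta_B\|_\Gamma^2\leqslant\frac{1+\eta}{1-\eta}\,\|e_B\|_\Gamma^2.$$
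The $H$th power of this factor is at most 3, so induction gives $\sum_B\|\delta_B\|_\Gamma^2\leqslant3\|e_{\rm root}\|_\Gamma^2$. Adding $\|\pi_{\rm root}\|_\Gamma^2$ proves (b). $\square$

Let $\tilde X$ be the $N\times p$ feature matrix after we add independent $\mathcal N(0,\tau^2)$ noise to its entries, so that its rows have covariance $\Gamma$. Our estimate is the generalized lasso (Tibshirani and Taylor, 2011)
$$\hat\beta\in\arg\min_b\Big\{\frac1{2N}\|y-\tilde Xb\|_2^2+\lambda\|Tb\|_1\Big\},\qquad\lambda=C_0\,\sigma\Big(\frac{\log p}N\Big)^{1/2},\tag{11}$$
where $C_0$ is a sufficiently large absolute constant. When $\Sigma=I$, the penalty acts on the overall mean and on the differences between the means of sibling blocks.

### 5.2. Prediction error

*Theorem 3.* In model (1), let $\Gamma=\Sigma+\tau^2I$ be known and positive definite. Build $T$ from the hierarchy of theorem 2, and put
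$$\nu=\{1+w(\Gamma)\}\log^8p\,\log(p\kappa).$$
Suppose that $\beta$ has at most $k\geqslant1$ non-zero entries or, more generally, at most $2k$ jumps in the computed order. If $N\geqslant Ck\nu$, then
$$(\hat\beta-\beta)^{\mathrm T}\Sigma(\hat\beta-\beta)\leqslant C\sigma^2k\nu/N\tag{12}$$
with probability at least $1-1/p-\tau\|\beta\|_2N^{1/2}/\sigma$.

*Proof.* The mutual information between siblings is at most the width of the hierarchy. By equation (2), lemma 2 applies with $a$ equal to $8H^2$ times the bound on that width. So the support $J$ of $T\beta$ satisfies $|J|\log p\leqslant Ck\nu$.

Replace the true model by $y=\tilde X\beta+\varepsilon$. Conditioning on the features and the added noise shows that the Kullback–Leibler divergence between the two models is at most $N\tau^2\|\beta\|_2^2/(2\sigma^2)$. By Pinsker's inequality, the replacement changes probabilities by at most $\tau\|\beta\|_2N^{1/2}/\sigma$.

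The rest follows the usual lasso argument (Bickel *et al.*, 2009). Theorem 1 of Raskutti *et al.* (2010) states the following. If $D$ is $N\times m$ with independent $\mathcal N(0,\Omega)$ rows and $\Omega_{jj}\leqslant1$, then with probability at least $1-Ce^{-N/C}$
$$N^{-1/2}\|Dv\|_2\geqslant\tfrac14\|\Omega^{1/2}v\|_2-9\{\log(m)/N\}^{1/2}\|v\|_1\quad\text{for all }v.\tag{13}$$
By lemma 2(a) this applies to $D=\tilde XS$, for which $\log m\leqslant C\log p$. Gaussian and $\chi^2$ tail bounds also give $\|D^{\mathrm T}\varepsilon\|_\infty\leqslant N\lambda/2$. Both events hold together with probability at least $1-1/p$.

Put $b=\hat\beta-\beta$ and $v=Tb$, so that $\tilde Xb=Dv$ and $\|\Omega^{1/2}v\|_2=\|b\|_\Gamma$. Comparing criterion (11) at $\hat\beta$ and $\beta$ gives
$$N^{-1}\|Dv\|_2^2\leqslant3\lambda\|v_J\|_1-\lambda\|v_{J^c}\|_1.\tag{14}$$
With lemma 2(b), this implies that $\|v\|_1\leqslant4\|v_J\|_1\leqslant4(3|J|)^{1/2}\|b\|_\Gamma$. For $N\geqslant Ck\nu$, inequality (13) now yields $N^{-1/2}\|Dv\|_2\geqslant\|b\|_\Gamma/8$. Substituting in inequality (14) gives $\|b\|_\Gamma^2\leqslant C\lambda^2|J|$. Since $\Sigma\preceq\Gamma$, the result follows. $\square$

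*Corollary 1.* Suppose that $\Sigma$ is known, has $\Sigma_{jj}\leqslant1$ and has rank-width at most $r\geqslant1$. Let $\beta$ be as in theorem 3, with $\|\beta\|_1\leqslant s_1$, and take $\tau=\sigma/(ps_1N^{1/2})$. Put
$$\nu=r\log^8p\,\log^2\{pN(1+s_1/\sigma)\}.$$
If $N\geqslant Ck\nu$, then bound (12) holds with probability at least $1-2/p$.

*Proof.* Use inequality (3) and $\kappa\leqslant1+p/\tau^2$. $\square$

The estimator is not told $r$ or the hierarchy, and $\Sigma$ may be singular. Already for $\Sigma=I$ the minimax error is of order $\sigma^2k\log(p/k)/N$ (Raskutti *et al.*, 2011). So for bounded $r$ the rate is optimal up to logarithmic factors.

### 5.3. Estimated covariance

*Corollary 2.* Replace $\Gamma$ in the construction of $T$ by $\hat\Gamma=\hat\Sigma+\tau^2I$, where $\hat\Sigma$ is the second-moment matrix of $n\geqslant Cp$ further unlabelled cases. Then theorem 3 holds with $w(\Gamma)+p^2/n$ in place of $w(\Gamma)$, and with an additional failure probability $2e^{-p}$.

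*Proof.* With probability at least $1-2e^{-p}$ we have $(1-\zeta)\Gamma\preceq\hat\Gamma\preceq(1+\zeta)\Gamma$, where $\zeta=C(p/n)^{1/2}\leqslant1/4$ (Vershynin, 2018, theorem 4.6.1). The same inequalities hold for the block diagonal parts at any cut. The min–max principle gives
$$1-\hat\rho_l\geqslant(1-\rho_l)(1-\zeta)/(1+\zeta).$$
Thus $z_l=-\log(1-\rho_l)$ increases by at most $3\zeta$. Since $-\log(1-\rho_l^2)$ is within constant factors of $\min(z_l,z_l^2)$, it follows that $w(\hat\Gamma)\leqslant C\{w(\Gamma)+p\zeta^2\}$. The condition number and the norms in lemma 2 change only by constant factors, so the proof of theorem 3 applies. $\square$

## 6. Exact ranks

When the ranks are exactly small, the dependence on $\kappa$ and $s_1$ can be removed at the price of squaring $r$. We combine the splitting rule of Oum and Seymour (2006) with the random signs that Svitkina and Fleischer (2011) used for sparsest cuts. The signs replace an exhaustive search.

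*Theorem 4.* Let $\Sigma$ be known exactly, rational and non-singular, with rank-width at most a given $r\geqslant1$. In expected time polynomial in the size of the input, with an exponent that does not depend on $r$, we can find a hierarchy whose cross-covariances have rank at most $144r^2$. We can also construct $T$ so that theorem 3 holds with $\tau=0$ and $\nu=r^2\log^4p$.

*Proof.* The function $f(Z)=\operatorname{rank}\Sigma[Z,Z^c]$ is symmetric and submodular (Oum and Seymour, 2006), and is at most 1 on singletons. Put $m=144r^2$. It suffices to split any $B$ with $|B|\geqslant2$ and $f(B)\leqslant m$ into two non-empty parts with $f\leqslant m$. If $f(B)<m$, split off one feature.

If $f(B)=m$, choose $W\subseteq B^c$ of size $m$ such that $\Sigma[W,B]$ has full row rank. Then $f(U)\geqslant|U\cap W|$ for all $U\subseteq B^c$. Give the elements of $W$ uniformly random signs with sum 0, and let $\xi(Z)$ be the sum of the signs in $Z\cap W$. Minimize the submodular function $f-\xi$, which takes polynomial time (Grötschel *et al.*, 1981).

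The minimum is negative with probability at least $1/2$. Indeed, the descent used for theorem 2 gives a set $J$ with $f(J)\leqslant r$ and $c=|J\cap W|\in[m/3,2m/3]$. Bounds on central binomial coefficients show that each value of $\xi(J)$ has probability at most
$$[2m/\{c(m-c)\}]^{1/2}\leqslant3m^{-1/2}.$$
At most $2r$ of its possible values lie in $[-r,r]$. So with probability at least $1/2$, one of $J$ and $J^c$ has $\xi>r$.

Repeat until a set $Z$ with $f(Z)<\xi(Z)$ is found. Because the signs sum to 0, $\xi(Z)\leqslant\min(|W\cap Z|,|W\setminus Z|)$. Hence
$$f(B\cap Z)\leqslant f(B)+f(Z)-f(B^c\setminus Z)\leqslant m+f(Z)-|W\setminus Z|<m.$$
Likewise $f(B\setminus Z)<m$. Neither part can equal $B$, so both are non-empty.

This hierarchy may be deep, so we rebuild it from the root. Split each $B$ by a cluster $J$ of the first hierarchy that holds between a third and two-thirds of $B$. Submodularity shows that $f$ grows by at most $m$ per level, and the new depth is $H\leqslant3\log p$. Lemma 2 applies with $a=mH$, so $T\beta$ has at most $Ckr^2\log^3p$ non-zero entries. The proof of theorem 3 completes the argument. $\square$

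## 7. Discussion

For Gaussian features with known covariance, it is enough that a good order *exists*. An order nearly as good can be computed, and fusion along it predicts sparse regressions almost as well as best subset selection. The powers of the logarithms are large and the algorithm is slow, so these are results about what polynomial time allows and not yet a practical method.

The main restriction is the need for $\Sigma$, or for many unlabelled cases. We have not shown that the same rate is attainable from $N\ll p$ labelled cases alone when the order is unknown. Some loss is expected: Kelner *et al.* (2024) and Buhai *et al.* (2024) gave evidence that, with unknown covariance, efficient methods need roughly $k^2$ cases.

Small width also neither implies nor follows from good conditioning. Our bounds therefore complement those based on restricted eigenvalues.

Finally, theorem 3 counts jumps in the computed order and not in an arbitrary good order. Some such restriction is necessary. When $\Sigma=I$ every order has width 0, and every vector of 0s and 1s has at most one jump in some order.
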